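\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\RR{{\mathbb R}}
\def\cC{{\cal C}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\SOPT{\overline{OPT}}

\title{A Short Proof of the Symmetry Gap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many lower bounds for submodular maximization in the value oracle model rest on
Vondr\'ak's {\em symmetry gap} theorem. Its proof is dominated by one step: making the
multilinear extension insensitive to small departures from symmetry while keeping it
submodular. We give a short, self-contained proof of the theorem. We cut off the
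asymmetric part of the extension with a bump function, ignoring submodularity, and average
the result over $m$ scales. At any point at most one scale does damage, so the average
violates submodularity by only $O(1/m)$.

We also randomize the objective function alone, and let the algorithm know the constraint.
Membership queries then need no analysis, and the hypothesis of strong symmetry can be
weakened to invariance. The same argument gives hardness for the multilinear relaxation.
\end{abstract}

\section{Introduction}

A function $f:2^X \rightarrow \RR$ on a finite set $X$ is {\em submodular} if
$$ f(S+j+l) - f(S+j) - f(S+l) + f(S) \leq 0 $$
for all $S \subseteq X$ and distinct $j,l \notin S$. It is {\em monotone} if adding an
element never lowers its value. We study problems $\max\{f(S): S \in \cF\}$ in which $f$ is
nonnegative and submodular, and an algorithm learns about $f$ only by asking for values $f(S)$.

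Exponentially many queries are needed to beat the factor $1-1/e$ for monotone functions
under a cardinality constraint \cite{NW78}, or the factor $1/2$ for general functions
without constraints \cite{FMV11}. Building on \cite{FMV11,MSV08}, Vondr\'ak \cite{Von13}
traced both thresholds to one cause: an algorithm with few queries cannot break the symmetry
of a suitably disguised instance. His theorem reduces a hardness proof to a calculation on
a fixed instance, and it has become a standard tool; see for example \cite{OV11,FK26}.
The purpose of this paper is to simplify its proof.

\medskip
\noindent{\bf The multilinear extension.}
We identify a set $S$ with its indicator vector $\one_S$. The multilinear extension of $f$
\cite{CCPV11} is the polynomial
$$ F(\bx) = \sum_{S \subseteq X} f(S) \prod_{j \in S} x_j \prod_{j \notin S} (1-x_j). $$
For $\bx \in [0,1]^X$ it equals $\E[f(\hat{\bx})]$, where the random set $\hat{\bx}$ contains
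each $j$ independently with probability $x_j$. The {\em multilinear relaxation} asks to
maximize $F$ over $P(\cF) = \mbox{conv}\{\one_S: S \in \cF\}$.

\subsection{Our results}

Let $\cG$ be a group of permutations of $X$. It acts linearly on $\RR^X$, with
$\sigma(\one_S) = \one_{\sigma(S)}$. We write $\bar{\bx} = \E_{\sigma \in \cG}[\sigma(\bx)]$ for
the average over the group. Thus $\sigma(\bar{\bx}) = \overline{\sigma(\bx)} = \bar{\bx}$
for every $\sigma \in \cG$.

\begin{definition}[Symmetry gap]
The instance $\max\{f(S): S \in \cF\}$ is invariant under $\cG$ if every $\sigma \in \cG$
preserves $f$ and maps $\cF$ to itself. For such an instance put
$$ OPT = \max_{\bx \in P(\cF)} F(\bx), \qquad \SOPT = \max_{\bx \in P(\cF)} F(\bar{\bx}). $$
Assuming $OPT>0$, its symmetry gap is $\gamma = \SOPT/OPT$.
\end{definition}

\begin{definition}[Refinement]
\label{def:refinement}
Let $N = \{1,\ldots,n\}$. View $\by \in [0,1]^{N \times X}$ as a matrix with rows
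$\by_1,\ldots,\by_n \in [0,1]^X$, and let $\mu(\by) = \frac1n \sum_i \by_i$ be its mean row.
The refinement of $\cF$ on $N \times X$ is
$$ \tilde{\cF} = \{ S \subseteq N \times X: \mu(S) \in P(\cF) \}. $$
\end{definition}

We prove the following two statements, which contain Theorems 1.8 and 1.9 of \cite{Von13}.
The guarantee of a randomized algorithm may be understood either in expectation or with any
constant probability of success.

\begin{theorem}
\label{thm:main}
Suppose that $f$ is nonnegative and submodular, and that $\max\{f(S): S \in \cF\}$ is
invariant under $\cG$ with symmetry gap $\gamma$. Let $\cC$ consist of all problems of
maximizing a nonnegative submodular function over a refinement of $\cF$. If $f$ is monotone,
$\cC$ may be restricted to monotone functions.

For each $\epsilon>0$ there is $c>0$ such that, for all large $n$, every randomized
$(1+\epsilon)\gamma$-approximation algorithm for $\cC$ needs more than $e^{cn}$ value queries
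on some instance with ground set $N \times X$. This is so even if the algorithm is given
$\tilde{\cF}$ explicitly.
\end{theorem}

\begin{theorem}
\label{thm:multilinear}
The same lower bound holds for $(1+\epsilon)\gamma$-approximation of the multilinear
relaxations of the problems in $\cC$.
\end{theorem}

In \cite{Von13} the instance is also required to be {\em strongly symmetric}, meaning that
$\overline{\one_S}$ determines whether $S \in \cF$. We do not need this.

\medskip
\noindent{\bf What is simpler.}
We keep the outline of \cite{Von13}: flatten $F$ near the subspace $\bx = \bar{\bx}$, pass to
a refinement, shuffle its rows, and apply a concentration bound. We also take from there the
observation that $F(\bx)-F(\bar{\bx})$ vanishes to second order on that subspace, and the
use of a concave quadratic to absorb small errors. We make two changes.

The first concerns flattening. In \cite[Lemmas 3.4--3.8]{Von13}, $F(\bx)$ and $F(\bar{\bx})$
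are blended by a transition function, built in three pieces to satisfy two differential
inequalities, and every error term in the gradient and Hessian of the blend is shown to be
small. We use an ordinary bump function and only show that the error is {\em bounded},
which follows by rescaling. Averaging over scales then makes it small. There is no transition
function to design and no Hessian of the blend to expand.

The second concerns the constraint. In \cite{Von13} it is shuffled together with the objective,
so one has to argue that membership queries do not reveal the shuffle. We leave it unshuffled.
The hidden solution is feasible anyway, because each of its rows belongs to $\cF$.

\medskip
\noindent{\bf Other related work.}
Averaging cutoffs over geometric scales is a familiar device in analysis, a form of the
logarithmic cutoff trick; the averaged cutoff plays the part of Vondr\'ak's transition function.
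Mualem and Feldman \cite{MF22} already shuffle an objective over a fixed polytope, assembled
from copies of a symmetric one, in their lower bound for a particular continuous problem.
The machinery of \cite{Von13} has recently been adapted to gradient queries \cite{AL26} and
to algorithms with few rounds of queries \cite{GGPS26,EN26}.
Elmachtoub, Natura and Neuwohner \cite{ENN26} give a combinatorial proof of a symmetry gap
theorem for minimum-cost assignment. Their benchmark is an integral assignment that keeps
orbits whole, and their theorem does not cover maximization.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:examples} illustrates the theorem. Section~\ref{sec:proof} contains the
entire proof, which uses only calculus and Hoeffding's inequality. The Appendix, on which
nothing else depends, shows that flattening cannot be done with substantially fewer scales.

\section{From symmetry to hardness: examples}
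\label{sec:examples}

\noindent{\bf The classical thresholds.}
These examples come from \cite{Von13}. The cut function of a single edge, with no constraint,
has $OPT=1$ and $\SOPT = 1/2$. The function $\min\{|S|,1\}$ on $d$ elements, subject to
$|S| \leq 1$, has gap $1-(1-1/d)^d$, which tends to $1-1/e$. Finally, take the directed cut
function of $d$ disjoint arcs, let $\cG$ permute the arcs, and require $S$ to contain exactly
one tail and $d-1$ heads. The gap is $1/d$ and the refinements are bases of partition matroids.
Hence subexponentially many queries give no constant factor over matroid bases.

\medskip
\noindent{\bf An instance without strong symmetry.}
Let $f$ be the cut function of the cycle $1,2,3,4$, let $\cG$ be its group of rotations, and
let $\cF = \{\{1,3\},\{2,4\}\}$. This instance is invariant but not strongly symmetric,
since $\{1,2\}$ and $\{1,3\}$ have the same symmetrization. Here $OPT=4$ and
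$\SOPT = F(\frac12,\frac12,\frac12,\frac12) = 2$, so Theorem~\ref{thm:main} rules out every
constant factor above $1/2$ over the refinements of $\cF$.

\section{From symmetry to hardness: proof}
\label{sec:proof}

\paragraph{The plan}
We record three standard facts and state the flattening lemma. We then derive both theorems,
and finish by proving the lemma.

Throughout, $k=|X|$ and $\|\cdot\|$ is the maximum norm. An infinitely differentiable function
$\Phi$ is called {\em smooth submodular} if $\partial_j \partial_l \Phi \leq 0$ on the unit
cube for all $j,l$, including $j=l$. It is called {\em monotone} if $\partial_j \Phi \geq 0$
there for all $j$.

\begin{lemma}
\label{lem:standard}
The following statements hold, and each of the three operations also preserves monotonicity.
\begin{enumerate}
\item The multilinear extension of a submodular function is smooth submodular.
\item If $\Phi$ is smooth submodular, so is $\Phi \circ L$ for every linear map $L$ that has
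nonnegative coefficients and takes the unit cube of its domain into $[0,1]^X$.
\item The restriction of a smooth submodular function to the vertices of the cube is submodular.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_j^2 F = 0$, while $\partial_j F$ and $\partial_j \partial_l F$ ($j \neq l$)
are averages of first and second differences of $f$. The second statement is the chain rule.
For the third, a first difference of $\Phi$ is the integral of $\partial_j \Phi$ along an edge
of the cube, and a second difference is the integral of $\partial_j \partial_l \Phi$ over a
two-dimensional face.
\end{proof}

The next lemma corresponds to \cite[Lemma 3.2]{Von13}.

\begin{lemma}[Flattening]
\label{lem:flatten}
Let $f$ be nonnegative, submodular and invariant under $\cG$. For every $\eta>0$ there are
$\delta>0$ and a smooth submodular function $\hat{F}$, monotone if $f$ is, such that for all
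$\bx \in [0,1]^X$:
\begin{enumerate}
\item $\hat{F}(\bx) \geq 0$ and $|\hat{F}(\bx) - F(\bx)| \leq \eta$;
\item $\hat{F}(\bx) = \hat{F}(\bar{\bx})$ if $\|\bx-\bar{\bx}\| \leq \delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the cube, $\bar{x}_j \geq x_j/|\cG|$ and $1-\bar{x}_j \geq (1-x_j)/|\cG|$, so
$\gamma \geq |\cG|^{-k} > 0$. We can therefore fix $\eta>0$ with
\begin{equation}
\label{eq:eta}
\SOPT + 4\eta < (1+\epsilon)\gamma \, (OPT - 2\eta).
\end{equation}
Take $\hat{F}$ and $\delta$ from Lemma~\ref{lem:flatten}. Draw
$\sigma_1,\ldots,\sigma_n \in \cG$ uniformly and independently, and define
$$ \xi(\by) = \frac1n \sum_{i=1}^n \sigma_i(\by_i), \qquad
\hat{f}(S) = \hat{F}(\xi(S)), \qquad \hat{g}(S) = \hat{F}\big(\overline{\mu(S)}\big) $$
for $\by \in [0,1]^{N \times X}$ and $S \subseteq N \times X$. By Lemma~\ref{lem:standard},
maximizing $\hat{f}$ or $\hat{g}$ over $\tilde{\cF}$ is a problem in $\cC$. Neither $\hat{g}$
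nor $\tilde{\cF}$ depends on the $\sigma_i$.

\medskip
\noindent{\em There is a good solution.}
Let $\bx^* \in P(\cF)$ attain $OPT$, and write it as a convex combination of members of $\cF$.
Rounding the weights to multiples of $1/n$ gives sets $A_1,\ldots,A_n \in \cF$ such that
$\frac1n \sum_i \one_{A_i} \rightarrow \bx^*$ as $n \rightarrow \infty$. Let $S^*$ be the set
with rows $\sigma_i^{-1}(A_i)$. These rows lie in $\cF$ by invariance, so
$S^* \in \tilde{\cF}$. Also $\xi(S^*) = \frac1n \sum_i \one_{A_i}$. Hence, for large $n$ and
every choice of the $\sigma_i$,
\begin{equation}
\label{eq:good}
\hat{f}(S^*) \geq OPT - 2\eta.
\end{equation}

\noindent{\em A fixed point is almost always balanced.}
For each $\by$ we have $\overline{\xi(\by)} = \overline{\mu(\by)} = \E[\xi(\by)]$. Call $\by$
{\em balanced} if $\|\xi(\by) - \overline{\mu(\by)}\| \leq \delta$. Hoeffding's inequality
\cite{Hoe63} says that an average of $n$ independent $[0,1]$-valued variables differs from its
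mean by more than $\delta$ with probability at most $2e^{-2\delta^2 n}$. Applied to each
coordinate of $\xi(\by)$, it shows that a fixed $\by$ is unbalanced with probability at most
$2ke^{-2\delta^2 n}$. By Lemma~\ref{lem:flatten}, $\hat{f}$ and $\hat{g}$ agree on balanced
sets, and
\begin{equation}
\label{eq:poor}
\hat{F}(\xi(\by)) = \hat{F}\big(\overline{\mu(\by)}\big) \leq \SOPT + \eta
\qquad \mbox{if $\by$ is balanced and $\mu(\by) \in P(\cF)$.}
\end{equation}

\noindent{\em The algorithm meets only balanced sets.}
Suppose that an algorithm makes at most $e^{\delta^2 n}$ queries. Fix its random bits and run
it on $\hat{g}$. Its queries and its output do not depend on the $\sigma_i$, so they are all
balanced except with probability at most
$$ (e^{\delta^2 n}+1) \cdot 2ke^{-2\delta^2 n} \leq 4ke^{-\delta^2 n}. $$
When they are all balanced, the run on $\hat{f}$ receives the same answers, one after another,
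and has the same output. Averaging over the random bits, we find a fixed choice of the
$\sigma_i$ for which the output on $\hat{f}$ is balanced with probability at least
$1-4ke^{-\delta^2 n}$.

By (\ref{eq:poor}), a balanced feasible output has value at most $\SOPT+\eta$. As $\hat{f}$ is
bounded independently of $n$, the expected value is at most $\SOPT + 2\eta$ for large $n$.
In view of (\ref{eq:eta}) and (\ref{eq:good}), the algorithm attains the factor
$(1+\epsilon)\gamma$ neither in expectation nor with constant probability. This proves the
theorem with $c = \delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multilinear}]
Use the same instances. The output is now a point $\by \in P(\tilde{\cF})$, and
$\mu(\by) \in P(\cF)$ by linearity. As before, we can fix the $\sigma_i$ so that $\by$ is
balanced with probability at least $1-4ke^{-\delta^2 n}$. Fix such a $\by$. The coordinates of
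$\xi(\hat{\by})$ depend on disjoint parts of $N \times X$, so they are independent. Since $F$
is multilinear, $\E[F(\xi(\hat{\by}))] = F(\xi(\by))$. By (\ref{eq:poor}), the value of $\by$
in the relaxation is
$$ \E[\hat{f}(\hat{\by})] \leq F(\xi(\by)) + \eta \leq \hat{F}(\xi(\by)) + 2\eta
\leq \SOPT + 3\eta. $$
The expected value of the output is thus at most $\SOPT + 4\eta$ for large $n$, and we conclude
by (\ref{eq:eta}) and (\ref{eq:good}).
\end{proof}

We turn to Lemma~\ref{lem:flatten}.

\paragraph{Cutting off at one scale}
Fix a smooth function $\chi:\RR^X \rightarrow [0,1]$ with $\chi(\bv)=1$ for $\|\bv\| \leq 1$
and $\chi(\bv)=0$ for $\|\bv\| \geq 2$, say a product of $k$ copies of a bump function of one
variable. Let $G(\bx) = F(\bar{\bx})$. For $0<r \leq 1$ put
$$ F_r(\bx) = F(\bx) - \chi\Big(\frac{\bx-\bar{\bx}}{r}\Big) \big(F(\bx) - G(\bx)\big). $$
Then $F_r = G$ where $\|\bx-\bar{\bx}\| \leq r$, and $F_r = F$ where
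$\|\bx-\bar{\bx}\| \geq 2r$. In between, $F_r$ need not be submodular, but the damage stays
bounded as $r$ shrinks.

\begin{lemma}
\label{lem:scale}
There is a constant $C>0$, independent of $r$, such that on $[0,1]^X$ we have
$|F-F_r| \leq Cr^2$, and all first and second partial derivatives of $F-F_r$ are at most $C$ in
absolute value.
\end{lemma}

\begin{proof}
The polynomial $F$ is invariant under $\cG$, so
$F(\bar{\bx} + t\bx) = F(\bar{\bx} + t\sigma(\bx))$ for $\sigma \in \cG$. Differentiating at
$t=0$ and averaging over $\sigma$ gives $\nabla F(\bar{\bx}) \cdot (\bx-\bar{\bx}) = 0$.
Now expand in powers of $r$:
$$ F(\bu + r\bv) = F(\bu) + r \, \nabla F(\bu) \cdot \bv + r^2 Q(\bu,\bv,r), $$
where $Q$ is a polynomial. At $\bu = \bar{\bx}$ and $\bv = (\bx-\bar{\bx})/r$ the middle term
vanishes. Therefore
$$ F(\bx) - F_r(\bx) = r^2 K\Big(\bar{\bx}, \frac{\bx-\bar{\bx}}{r}, r\Big),
\qquad \mbox{where } K(\bu,\bv,r) = \chi(\bv) \, Q(\bu,\bv,r). $$
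The function $K$ is smooth and vanishes for $\|\bv\| \geq 2$. By compactness, $K$ and its first
and second partial derivatives are bounded on $[0,1]^X \times \RR^X \times [0,1]$. The arguments
$\bar{\bx}$ and $(\bx-\bar{\bx})/r$ are linear in $\bx$, with coefficients of size at most
$1/r$. So each differentiation in $\bx$ costs a factor $O(1/r)$, and the factor $r^2$ pays for
two of them.
\end{proof}

\paragraph{Averaging over scales}
It remains to spread the damage over disjoint regions.

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
Let $J(\bx) = s(3k-s)$, where $s = \sum_j x_j$. Then $J(\bx) = J(\bar{\bx})$, and on the cube
$$ 0 \leq J \leq 2k^2, \qquad \partial_j J \geq 1, \qquad \partial_j \partial_l J = -2. $$
Put $m = \lceil 3Ck^2/\eta \rceil$, $R = \{3^{-1},\ldots,3^{-m}\}$, $\delta = 3^{-m}$, and
$$ \hat{F} = \frac1m \Big( CJ + \sum_{r \in R} F_r \Big). $$

Fix $\bx \in [0,1]^X$. Each $F_r(\bx)$ lies between $F(\bx)$ and $G(\bx)$, so
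$\hat{F}(\bx) \geq 0$. By Lemma~\ref{lem:scale},
$$ |\hat{F}(\bx)-F(\bx)| \leq \frac{C}{m}\Big(2k^2 + \sum_{r \in R} r^2\Big) \leq \eta. $$
If $\|\bx-\bar{\bx}\| \leq \delta$, then $F_r(\bx) = F(\bar{\bx}) = F_r(\bar{\bx})$ for every
$r \in R$, and so $\hat{F}(\bx) = \hat{F}(\bar{\bx})$.

Finally, the intervals $[r,2r]$ for $r \in R$ are disjoint, so at most one contains
$\|\bx-\bar{\bx}\|$. For every other $r$, the function $F_r$ coincides with $F$ or with $G$ in a
neighborhood of $\bx$, and hence $\partial_j \partial_l F_r(\bx) \leq 0$ by
Lemma~\ref{lem:standard}. The exceptional $r$, if there is one, has
$\partial_j \partial_l F_r(\bx) \leq C$ by Lemma~\ref{lem:scale}. Thus
$$ m \, \partial_j \partial_l \hat{F}(\bx) \leq -2C + C \leq 0. $$
If $f$ is monotone, then likewise $\partial_j F_r(\bx) \geq -C$ for the exceptional $r$ and
$\partial_j F_r(\bx) \geq 0$ for the others. Hence $m \, \partial_j \hat{F}(\bx) \geq C - C = 0$.
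\end{proof}

Both theorems are now proved. We end with two remarks.

\paragraph{Estimation and symmetric instances}
The optimum of $\hat{g}$ over $\tilde{\cF}$ is at most $\SOPT+\eta$, and the runs on $\hat{f}$
and $\hat{g}$ agree with probability $1-o(1)$. So Theorem~\ref{thm:main} also applies to
algorithms that only estimate the optimal value.

Suppose next that $\bar{\bx}$ determines whether a point $\bx$ of the cube lies in $P(\cF)$, as
in the applications of \cite{Von13}. Then $\tilde{\cF} = \{S: \xi(S) \in P(\cF)\}$. With the
product choice of $\chi$, the function $\hat{F}$ is invariant under $\cG$. After $(i,j)$ is
renamed $(i,\sigma_i(j))$, the hard instance is therefore invariant under $\cG$ and under all
permutations within each set $N \times \{j\}$, just as in \cite{Von13}.

\paragraph{The role of strong symmetry}
Strong symmetry was added in \cite{Von13} by an erratum to the conference version \cite{Von09}.
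The erratum says that invariance alone is not enough, because membership queries may expose the
hidden solution. This objection applies to the shuffled constraint
$\{S: \xi(S) \in P(\cF)\}$ used there. Theorem~\ref{thm:main} shows that the statement itself is
true under invariance, for refinements as in Definition~\ref{def:refinement}, which is the
definition of \cite{Von13}.

In fact the shuffled constraint can leak information even under strong symmetry. Let $X=\{1,2\}$
and $\cF = \{\emptyset, X\}$, and let $\cG$ contain the transposition. Then $P(\cF)$ is the
diagonal of the square, and for $i \neq 1$ the set $\{(1,1),(i,1)\}$ satisfies the shuffled
constraint exactly when $\sigma_i \neq \sigma_1$. The proof of \cite[Lemma 3.3]{Von13} infers
from strong symmetry that $\bar{\bx}$ determines membership in $P(\cF)$. This holds in the
applications given there, but fails in this example. Keeping the constraint fixed avoids the step.

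\appendix

\section{The number of scales}

For fixed $f$, our proof of Lemma~\ref{lem:flatten} gives $\delta = 2^{-O(1/\eta)}$, whereas the
parameters of \cite{Von13} give $2^{-\Theta(1/\eta^2)}$. One might hope for a construction at a
single scale, with $\delta$ polynomial in $\eta$, as in the settings of \cite{FMV11,ENN26}.
This is impossible in general.

\begin{lemma}
Let $f$ be the directed cut function of two disjoint arcs, and let $\cG$ exchange the arcs.
If $\hat{F}$ satisfies Lemma~\ref{lem:flatten} with $\delta = 2^{-\ell}$ for an integer
$\ell \geq 3$, then $\ell \geq 1/(48\eta)$.
\end{lemma}

\begin{proof}
Give the tails coordinates $a+s, a-s$ and the corresponding heads coordinates $b+t, b-t$, where
$a,b \in [\frac18,\frac78]$ and $s,t \in [0,\frac18]$. Then $F = 2a(1-b) - 2st$ and
$\|\bx-\bar{\bx}\| = \max\{s,t\}$. Let $h(s,t)$ be the average of $\hat{F}$ over
$a,b \in [\frac38,\frac58]$.

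All second partial derivatives of $\hat{F}$ in the original coordinates are nonpositive, so
$|\partial_s^2 \hat{F}| \leq -\partial_a^2 \hat{F}$. As a function of $a$, the difference
$\hat{F}-F$ is concave and at most $\eta$ in absolute value. Its slope is therefore at most
$8\eta$ at $a=\frac38$ and at least $-8\eta$ at $a=\frac58$. Integrating $-\partial_a^2 \hat{F}$
between these points gives $|\partial_s^2 h| \leq 64\eta$. In the same way,
$|\partial_t^2 h| \leq 64\eta$.

For $s,t>0$ define
$$ B(s,t) = \frac{h(s,t) - h(s,0) - h(0,t) + h(0,0)}{st}. $$
Let $0<r \leq \frac1{16}$ and $\psi(s) = h(s,r)-h(s,0)$. Since $|\psi''| \leq 128\eta$,
$$ |B(2r,r) - B(r,r)| = \frac{|\psi(2r) - 2\psi(r) + \psi(0)|}{2r^2} \leq 64\eta. $$
The same calculation in $t$, with denominator $4r^2$, gives $|B(2r,2r)-B(2r,r)| \leq 32\eta$.
Thus doubling $r$ changes $B(r,r)$ by at most $96\eta$. Now $B(\delta,\delta)=0$, because $h$ is
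constant on $[0,\delta]^2$. On the other hand, $|\hat{F}-F| \leq \eta$ implies
$|B(\frac18,\frac18)+2| \leq 256\eta$. Hence
$2 \leq 256\eta + 96\eta(\ell-3) \leq 96\eta\ell$.
\end{proof}

\end{document}
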